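# A Short Proof of Minimax Optimality for Transformer Classification of Functional Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Tian and Cao (2026) state that a transformer trained with the hinge loss is minimax optimal, up to logarithmic factors, for functional classification under both full and discrete observation. Their upper bounds are false as printed. This paper repairs the statements, supports each added hypothesis by a counterexample, and gives a short proof from elementary inequalities. The upper bound comes from a random sum of cosines and one exponential moment. The lower bound comes from a dimension count at random points. No theorem on network approximation, function-space entropy or empirical processes is imported. Under mixed smoothness with a single roughest coordinate, the proof returns the published rates, including the power of the logarithm. In the other cases, the correct rate is determined by an effective dimension and can differ from the published formula.

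## 1 Introduction

In functional classification, a label $Y\in\{-1,1\}$ is predicted from a random function $X\in L^2([0,1]^q)$. Wang, Tian and Cao [2026], abbreviated WTC, let the posterior probability depend on infinitely many basis scores of $X$. For margin exponent $\alpha$ and smoothness index $\beta^*$, their Theorem 3.1 states a minimax lower bound $\underline r_n^2$ and an upper bound $r_n^2$ for a functional transformer (FT), where

$$\underline r_n^2=n^{-\frac{\alpha+1}{\alpha+2+1/\beta^*}},\qquad r_n^2=\Big(\frac{\log^\kappa n}{n}\Big)^{\frac{\alpha+1}{\alpha+2+1/\beta^*}},\qquad \kappa=1+\frac2\theta+\frac4{\theta^*}.$$

Here $\theta$ is the growth exponent of the coordinatewise smoothness, and $\theta^*=\min(\theta,1)$. Their Theorem 3.3 adds $m^{-\tau(\alpha+1)}$ to both bounds when curves of smoothness $\tau$ are sampled at frequency $m$.

Their argument draws on several substantial results. *Can the optimality of the FT classifier be proved directly?* It can, but the statement must first be corrected. For example, the printed class has no bound on the norm of the posterior, so no classifier is uniformly consistent over it. Section 3 lists the corrections. Table 1 compares the proof given here with that of WTC, the only earlier one known to me.

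**Table 1: Ingredients of the two proofs.**

| Step | WTC | This paper |
|---|---|---|
| Hard instances | Adopted entropy law and two unproved lemmas | Dimension count (Lemma 2) |
| Approximation | Takakura and Suzuki [2023], Theorem 4.2 | Random cosines and angle doubling (Lemmas 4, 5) |
| Complexity | Takakura and Suzuki [2023], Theorem 5.3 | Parameter grid (Lemma 6) |
| Estimation | Kim et al. [2021], based on bracketing | One exponential moment (Lemma 7) |
| Discretization | Asserted Lipschitz property | Cauchy–Schwarz (Section B.4) |

**Related work.** The smoothness classes are due to Okumoto and Suzuki [2022]. The transformer approximation theorem of Takakura and Suzuki [2023] defines smoothness through the law of the input and measures error in $L^2$ of that law. It does not provide the uniform approximation for which WTC cite it. I do borrow its use of rotated positional encodings to select tokens. The rate exponent and the pattern of light atoms beside one heavy atom go back to Audibert and Tsybakov [2007]. Yang and Fan [2026] treat network approximation of related classes in finite dimension, and Dũng and Griebel [2016] count infinite-dimensional hyperbolic crosses.

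The other devices also have precedents. Keeping low frequencies and sparsifying the rest is standard in nonlinear trigonometric approximation [DeVore and Temlyakov, 1995]. The sampling step is Maurey's, which Barron [1993] and Montanelli et al. [2019] applied to networks. The squaring network is from Yarotsky [2017], and cosine networks of the size used here appear in Elbrächter et al. [2021]. Lemma 2 adapts a random selection step of Bourgain and Tzafriri [1987], and Lemma 6 follows the parameter count of Schmidt-Hieber [2020]. Clipping and the hinge variance bound are in Steinwart and Christmann [2008]. Zhang et al. [2025] prove a more general oracle inequality than Lemma 7. Effective dimensions are familiar from kernel regression [Caponnetto and De Vito, 2007].

**Contributions.**

- **A direct upper bound.** Classification needs approximation only in $L^{1+\alpha}$ of the input law. Random sampling provides this for every law, so uniform approximation is unnecessary.
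- **One argument for both smoothness regimes.** A single sum $N(\varepsilon)$ controls the upper and lower bounds. The regimes differ only in its evaluation.
- **Corrected statements.** Counterexamples show where the printed hypotheses and rates fail. They are not used in the proofs.

### Notation and mathematical conventions

The set $\mathbb Z_0^\infty$ consists of the finitely supported integer sequences. Write $\sigma(x)=\max(x,0)$, $\sigma_s(x)=1/(1+e^{-x})$ and $\operatorname{sign}0=1$. A function $f$ clipped to $[-1,1]$ is denoted by $\bar f$. The relations $\lesssim$ and $\asymp$ hold for large $n$ or small accuracy parameters. Their constants may depend on the model, but not on $n$, $m$ or the distribution within the model.

## 2 Functional transformer classifier

The data are $n$ independent copies of $(X,Y)\sim Q$. The excess risk $\mathcal E_Q(\widehat C)$ is the expected misclassification probability of $\widehat C$ minus that of the Bayes rule. Fix an orthonormal basis $(\phi_j)$ of $L^2([0,1]^q)$ and set
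$$Z=\mathcal G(X)=\big(\sigma_s(\langle X,\phi_j\rangle)\big)_{j\ge1}.$$

### 2.1 Architecture

The architecture is that of WTC, written as a function of $z\in[0,1]^\infty$.

**Neural network class.** The class $\mathcal{NN}(L,P,S,B)$ contains the real-valued ReLU networks of depth $L$ and width at most $P$ with at most $S$ nonzero parameters, all in $[-B,B]$.

**Embedding and self-attention layers.** Token $j$ is $e_j=\boldsymbol a z_j+E_j\in\mathbb R^d$, where $d\le D$ and
$$E_j=(0,\dots,0,\cos j\varphi,\sin j\varphi)^\top,\qquad \varphi=1/(2U+1).$$
Attention returns
$$t_j=e_j+\sum_{h=1}^H\ \sum_{i\ge1,\ |i-j|\le U}p_{hji}V_he_i,\qquad p_{hji}\propto\exp\langle K_he_i,Q_he_j\rangle,\qquad \sum_ip_{hji}=1.$$
Here $V_h\in\mathbb R^{d\times d}$ and $K_h,Q_h\in\mathbb R^{d'\times d}$, with $d'\le d$.

**Functional transformer class.** The class $\mathcal T$ consists of the scores
$$f(z)=\omega_0+\sum_{j=1}^J\omega_jG(t_j),\qquad G\in\mathcal{NN}(L,P,S,B),$$
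with every parameter in $[-B,B]$.

**Classification.** Let $\widehat f$ be any measurable minimizer of $\sum_i(1-Y_if(Z_i))_+$ over $\mathcal T$. The FT classifier is $\widehat C^{\rm FT}=\operatorname{sign}\widehat f$.

## 3 Minimax excess-risk theory

**Function class.** For $u\in\mathbb Z_0^\infty$, let $w_j(u)$ be the number of binary digits of $|u_j|$, taken as zero when $u_j=0$. Given a smoothness map $\gamma$, put
$$\lambda_u=2^{\gamma(w(u))},\qquad \|g\|_\gamma^2=\sum_u\lambda_u^2|\widehat g(u)|^2\quad\text{for } g(z)=\sum_u\widehat g(u)e^{2\pi i\langle u,z\rangle}.$$
This is the norm of WTC written in complex exponentials. Suppose that $\mathbb E[Y\mid X]=g(Z)$. Since the range of $\mathcal G$ is a Lebesgue null set, $g$ always denotes the continuous representative.

**Assumption 1 (Margin).** *For fixed $\alpha\ge0$ and $C_0>1$, $\mathbb P(|g(Z)|\le t)\le C_0t^\alpha$ for all $t>0$.*

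No distribution satisfies this inequality with $C_0<1$.

**Assumption 2 (Smoothness).** *Let $(\bar\beta_j)$ be the nondecreasing rearrangement of a positive sequence $(\beta_j)$. One of the following holds.*

*(i) Mixed: $\gamma(w)=\sum_j\beta_jw_j$ and $\beta_j\asymp j^\theta$, with $\theta>0$. Set $\beta^*=\bar\beta_1$ and $\nu=\#\{j:\beta_j=\beta^*\}$.*

*(ii) Anisotropic: $\gamma(w)=\max_j\beta_jw_j$ and $\bar\beta_j\asymp j^\theta$, with $\theta>1$. Set $1/\beta^*=\sum_j1/\beta_j$.*

Let $\mathcal Q_M$ contain the distributions that satisfy these assumptions with $|g|\le1$ and $\|g\|_\gamma\le M$. The law of $X$ is otherwise arbitrary. The printed class corresponds to $M=\infty$. Table 2 lists the corrections.

**Table 2: Corrections to the printed statements. Proofs are in Section C.**

| Correction | What can fail without it |
|---|---|
| $M<\infty$ and $\beta^*>1/2$ | No classifier is uniformly consistent. |
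| Finite readout, as WTC use in practice | An empirical minimizer memorizes the sample. |
| Architecture scaled as in their Lemma 3, rather than their Assumption 4 | An empirical minimizer memorizes the sample. |
| $\beta_j/\log j\to\infty$, automatic in regime (i) or after sorting the basis | Interacting coordinates share no attention window. |
| Condition (3), for sampled curves only | No classifier attains the printed upper bound. |
| $N(\varepsilon)$ in place of $\varepsilon^{-1/\beta^*}$ | Either printed bound fails on $\mathcal Q_M$. |

Define the effective dimension
$$N(\varepsilon)=\sum_u\min\{1,(\varepsilon\lambda_u)^{-2}\}.$$
For $\beta^*>1/2$ it is finite by Lemma 1, and it is continuous and nonincreasing. Define $\varepsilon_n$ and $\rho_n$ by
$$n\varepsilon_n^{\alpha+2}=N(\varepsilon_n),\qquad n\rho_n^{\alpha+2}=N(\rho_n)\log^\kappa n.\tag{1}$$
Monotonicity and $N\ge1$ give
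$$n^{-1/(\alpha+2)}\le\varepsilon_n\le\rho_n\le\varepsilon_n(\log n)^{\kappa/(\alpha+2)}.\tag{2}$$

### 3.1 Fully observed functional data

**Theorem 3.1 (Dense regime).** *Let $\beta^*>1/2$. For every sufficiently large $M$,*
$$\inf_{\widetilde C}\sup_{Q\in\mathcal Q_M}\mathcal E_Q(\widetilde C)\gtrsim\varepsilon_n^{\alpha+1}.$$
*For every finite $M$, if Assumption 4 in Section A holds at a scale $\rho\asymp\rho_n$, then*
$$\sup_{Q\in\mathcal Q_M}\mathcal E_Q(\widehat C^{\rm FT})\lesssim\rho_n^{\alpha+1}.$$

**Remark 3.2 (The published rates).** By (2), the bounds match up to a power of $\log n$ in both regimes. In regime (i) with $\nu=1$, Lemma 1 gives $N(\varepsilon)\asymp\varepsilon^{-1/\beta^*}$. The architecture then has the sizes used by WTC, and
$$\varepsilon_n^{\alpha+1}\asymp\underline r_n^2,\qquad \rho_n^{\alpha+1}\asymp r_n^2.$$
The theorem of Takakura and Suzuki on which WTC rely also assumes $\nu=1$. For general $\nu$, replace $n^{-1}$ by $n^{-1}\log^{\nu-1}n$ in both rates. In regime (ii), both equal $\underline r_n^2\exp\{O(\log^{1/\theta}n)\}$. Neither correction can be omitted in general (Section C.5).

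### 3.2 Discretely observed functional data and phase transition

Now each curve is seen on the grid $\{1/m,\dots,1\}^q$, so $m$ counts points per axis. Fix a compactly supported orthonormal wavelet basis $(\varphi_{jk})$ of regularity greater than $\tau$. Let $\mathcal S^\tau$ be a ball about zero for the Besov norm $\sup_j2^{j\tau}(\sum_k\langle x,\varphi_{jk}\rangle^2)^{1/2}$. Let $\mathcal Q_M^\tau$ be the part of $\mathcal Q_M$ on which $X\in\mathcal S^\tau$ almost surely.

**Assumption 3 (Reconstruction).** *A measurable map sends the grid values of each $x\in\mathcal S^\tau$ to a function $\widetilde x$ with $\|x-\widetilde x\|_2\le Cm^{-\tau}$.*

As in Appendix C.4 of WTC, the classifier receives the reconstructed curves.

**Theorem 3.3 (Phase transition).** *Let $\beta^*>1/2$. In regime (i), for every sufficiently large $M$, classifiers based on grid values satisfy*
$$\inf_{\widetilde C_m}\sup_{Q\in\mathcal Q_M^\tau}\mathcal E_Q(\widetilde C_m)\gtrsim\varepsilon_n^{\alpha+1}+m^{-\tau(\alpha+1)}.$$
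*In regime (ii), this holds with $n^{-\delta}\varepsilon_n$ in place of $\varepsilon_n$, for every fixed $\delta>0$.*

*In either regime, suppose that Assumption 3 holds, that Assumption 4 holds at a scale $\rho\asymp\max(\rho_n,m^{-\tau})$, and that*
$$\Lambda:=\sup_j\sum_uu_j^2\lambda_u^{-2}<\infty.\tag{3}$$
*Then, for every finite $M$,*
$$\sup_{Q\in\mathcal Q_M^\tau}\mathcal E_Q(\widehat C^{\rm FT})\lesssim\rho_n^{\alpha+1}+m^{-\tau(\alpha+1)}.$$

**Remark 3.4 (Thresholds).** The two terms of the upper bound balance at $m\asymp\rho_n^{-1/\tau}$. By (4) and Lemma 1 below, condition (3) holds whenever $1/\bar\beta_1+1/(2\beta^*)<1$. In regime (i), this means $\beta^*>3/2$. Section C.4 shows that (3) is necessary.

## 4 Conclusion and limitations

Once its hypotheses are repaired, the optimality theorem for the FT classifier has an elementary proof. This is not a proof of the printed upper bounds, which are false.

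Several cases remain outside the result. The power of the logarithm is not claimed to be sharp, and for $\nu>1$ it exceeds the printed one. The anisotropic endpoint $\beta^*=1/2$ is not treated. For anisotropic smoothness with $X\in\mathcal S^\tau$, the statistical terms match only up to $n^{o(1)}$. I make no claim about using Riemann sums in place of reconstruction, or about computing the empirical minimizer.

## A Additional definitions and assumptions

Throughout, $\ell=\log(1/\rho)$.

**Assumption 4 (Architecture at scale $\rho$).** *The basis is ordered so that $\beta_j/\log j\to\infty$. For some $c_U\in(0,1)$ and sufficiently large $c_L,c_D,c_H$,*
$$L=\lfloor c_L\ell^{2/\theta^*}\rfloor,\qquad P\asymp N(\rho)\ell^{1/\theta},\qquad S\asymp N(\rho)\ell^{2/\theta+2/\theta^*},\qquad B=\rho^{-1},$$
$$U=\lfloor\rho^{-c_U}\rfloor,\qquad D=\lfloor c_D\ell^{1/\theta}\rfloor,\qquad H=\lfloor c_H\ell^{1/\theta}\rfloor,\qquad 1\le J\le S.$$

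Here $\rho$ is the accuracy required of the posterior, as in Lemma 3 of WTC. Their Assumptions 4 and 5 substitute $\rho^{\alpha+1}$ and $\rho^{(\alpha+1)/2}$, respectively. I follow the scale used in their proof.

The weights $\lambda_u$ are invariant under changing the sign of any coordinate, and
$$u_j\ne0\ \Longrightarrow\ \lambda_u\ge\max(2,|u_j|)^{\beta_j}.\tag{4}$$
For a finite set $I$ of coordinates, let $N_I$ be the sum defining $N$, restricted to frequencies supported in $I$.

**Lemma 1 (Counting frequencies).** *Let $\beta^*>1/2$. Then $\sum_u\lambda_u^{-s}<\infty$ for all $s>1/\beta^*$. In regime (i),*
$$N(\varepsilon)\asymp N_I(\varepsilon)\asymp\varepsilon^{-1/\beta^*}\log^{\nu-1}(1/\varepsilon)$$
*whenever $I$ contains the $\nu$ roughest coordinates. In regime (ii), for each fixed $I$,*
$$N(\varepsilon)=\varepsilon^{-1/\beta^*}e^{O(\log^{1/\theta}(1/\varepsilon))},\qquad N_I(\varepsilon)\gtrsim\varepsilon^{-\sum_{j\in I}1/\beta_j}.$$

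*Proof.* Let $W(T)=\#\{u:\lambda_u\le2^T\}$. Exactly $2^{|w|}$ frequencies have digit vector $w$, where $|w|=\sum_jw_j$.

In regime (i), split $w$ into its $\nu$ roughest coordinates $w'$ and the rest $w''$. We have $\sum_{|w'|\le x}2^{|w'|}\asymp2^x(1+x)^{\nu-1}$ for $x\ge0$, and
$$\sum_{w''}2^{|w''|-\gamma(w'')/\beta^*}=\prod_{\beta_j>\beta^*}\big(1-2^{1-\beta_j/\beta^*}\big)^{-1}<\infty.$$
Hence $W(T)\asymp2^{T/\beta^*}(1+T)^{\nu-1}$, and the terms with $w''=0$ already give the lower bound.

In regime (ii), $W(T)=\prod_j(2^{\lfloor T/\beta_j\rfloor+1}-1)$, so
$$\log_2W(T)=T/\beta^*+\sum_j\psi(T/\beta_j),\qquad \psi(x)=\log_2(2^{\lfloor x\rfloor+1}-1)-x.\tag{5}$$
Since $|\psi(x)|\le\min(x,1)$, the last sum is $O(T^{1/\theta})$. Restricted to a fixed $I$, it is $O(1)$.

Summability follows by grouping the $\lambda_u$ dyadically. The other claims follow from
$$N(\varepsilon)=\int_1^\infty2t^{-3}\,W(\log_2(t/\varepsilon))\,dt\tag{6}$$
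and its analogue for $N_I$. ∎

In particular, $N(\rho)\lesssim\rho^{-2}$, and Cauchy–Schwarz gives
$$\|g\|_\infty\le\sum_u|\widehat g(u)|\lesssim\|g\|_\gamma.\tag{7}$$

## B Proofs

**Proof roadmap.** For the lower bound, we hide about $N(\varepsilon)$ independent signs of size $\varepsilon$ in the posterior. For the upper bound, we approximate the posterior by about $N(\rho)$ cosines, compute them with a transformer, and bound a maximum over a finite net. Discrete observation adds one pair of indistinguishable curves and one Lipschitz estimate.

### B.1 Proof of the lower bound in Theorem 3.1

Fix a curve $x_0$ with $\langle x_0,\phi_1\rangle>0$, and fix $b\in(0,1)$ with $C_0b^\alpha>1$. Choose a smooth periodic function $g_0$ of $z_1$, with values in $[0,b]$, that equals $b$ at $\mathcal G(x_0)$ and vanishes near $z_1=1/2$. Take $M\ge\|g_0\|_\gamma+1$. By (7), there is $c_*\in(0,1]$ such that $\|h\|_\gamma\le c_*$ implies, for $g=g_0+h$,
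$$|g|<1,\qquad C_0|g(\mathcal G(x_0))|^\alpha\ge1.$$

Suppose that $g_0=0$ and $|h|=a>0$ at the scores of distinct curves $x_1,\dots,x_K$. Consider the law
$$\mathbb P(X=x_k)=a^\alpha/K,\qquad \mathbb P(X=x_0)=1-a^\alpha,\qquad \mathbb E[Y\mid X]=(g_0+h)(Z).\tag{8}$$
It belongs to $\mathcal Q_M$ when $\|h\|_\gamma\le c_*$. Indeed, for $t<|g(\mathcal G(x_0))|$ the margin probability is at most $a^\alpha\mathbf 1\{a\le t\}\le t^\alpha$. For all other $t$, $C_0t^\alpha\ge1$.

Fix a finite set $I\ni1$ and a box $\Omega\subset(0,1)^I$ of volume $v$ on which $g_0=0$. Put $z^0=\mathcal G(x_0)_I$ and $N_I=N_I(\varepsilon)$.

**Lemma 2 (Interpolation).** *If $vN_I\ge4$, there are $K\ge vN_I/16$ points $z^1,\dots,z^K\in\Omega$ and real functions $h_1,\dots,h_K$ of $z_I$ such that*
$$h_k(z^l)=\mathbf 1\{k=l\}\quad(0\le l\le K),\qquad \sum_k\|h_k\|_\gamma^2\le\frac1{2\varepsilon^2}.$$

*Proof.* On real functions of $z_I$, use the Hilbert norm
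$$\|h\|_*^2=\sum_u\max(1,\varepsilon\lambda_u)^2|\widehat h(u)|^2.$$
It dominates both $\|h\|_2$ and $\varepsilon\|h\|_\gamma$. Evaluation at $z$ is represented by a vector $\Phi_z$ with $\|\Phi_z\|_*^2=N_I$. If $\Pi$ projects onto a subspace with orthonormal basis $f_1,\dots,f_r$, then
$$\int\|\Pi\Phi_z\|_*^2\,dz=\sum_i\|f_i\|_2^2\le r.$$

Draw $r=\lfloor vN_I/4\rfloor$ independent uniform points $z^1,\dots,z^r$ in $\Omega$. Project $\Phi_{z^k}$ onto the span of the other $r$ vectors, including $\Phi_{z^0}$. The expected squared norm of the projection is at most $r/v\le N_I/4$. By Markov's inequality, the residual $R_k$ has $\|R_k\|_*^2\ge N_I/2$ with probability at least $1/2$.

Some outcome therefore has $K\ge r/2$ such indices. Keep these and set $h_k=R_k/\|R_k\|_*^2$. The interpolation identities hold by orthogonality, and $\sum_k\|h_k\|_*^2\le2r/N_I\le1/2$. ∎

**Lemma 3 (Testing).** *Let $\mathcal X\ni x_0$ be a set of curves with $\Omega\subset\mathcal G(\mathcal X)_I$. Suppose that $\varepsilon\le1$, $vN_I\ge4$ and $n\varepsilon^{\alpha+2}\le CN_I$. Then the minimax excess risk over the laws in $\mathcal Q_M$ supported on $\mathcal X$ is at least $c\varepsilon^{\alpha+1}$, where $c>0$ depends only on $v,C,c_*,\alpha$.*

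*Proof.* Choose $x_k\in\mathcal X$ with $\mathcal G(x_k)_I=z^k$. Put $a=c'\varepsilon$, where $c'\le c_*/2$. For uniformly random $\zeta\in\{-1,1\}^K$, let $Q_\zeta$ be the law (8) with $h=a\sum_k\zeta_kh_k$. Every $Q_\zeta$ is a probability law, since its conditional means are $b$ and $\pm a$. Also $\mathbb E\|h\|_\gamma^2\le c_*^2/8$, so $Q_\zeta\in\mathcal Q_M$ with probability at least $7/8$.

Changing one sign gives a Kullback–Leibler divergence between the $n$-sample laws of
$$\frac{na^\alpha}{K}\,a\log\frac{1+a}{1-a}\le\frac{3na^{\alpha+2}}K\le\frac12,$$
provided $c'$ is small. By Pinsker's inequality, any classifier gets each $\zeta_k$ wrong with probability at least $1/4$. This is Assouad's argument.

The contribution of $x_1,\dots,x_K$ to the excess risk thus averages at least $a^{\alpha+1}/4$, and it never exceeds $a^{\alpha+1}$. Discarding the laws outside $\mathcal Q_M$ leaves one with excess risk at least $a^{\alpha+1}/8$. ∎

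*Proof of the lower bound.* Take $\varepsilon=\varepsilon_n$ and $I$ so large that $N_I\ge N(\varepsilon_n)/2$. Let $\Omega$ restrict only $z_1$, to a fixed interval on which $g_0=0$. Its volume does not depend on $I$, and Lemma 3 applies with $\mathcal X=L^2([0,1]^q)$. ∎

### B.2 Proof of the upper bound in Theorem 3.1

Let $\rho$ be small, write $N=N(\rho)$, and let Assumption 4 hold. Fix $s\in(1/\beta^*,2)$ and put $R=\rho^{-2/(2-s)}$.

**Lemma 4 (Random cosines).** *Let $\|g\|_\gamma\le M$, and let $\mu$ be any probability measure on $[0,1]^\infty$. There is a sum*
$$F(z)=\sum_i a_i\cos(2\pi\langle u^i,z\rangle+b_i)$$
*of at most $2\lceil N\rceil$ terms, with $\lambda_{u^i}\le R$, $|b_i|\le\pi$ and $\sum_i|a_i|\lesssim1$, such that $\|F-g\|_{L^{1+\alpha}(\mu)}\lesssim\rho$.*

*Proof.* Write $g=\sum_u|\widehat g(u)|c_u$, where $c_u(z)=\cos(2\pi\langle u,z\rangle+\arg\widehat g(u))$. Keep the at most $N$ terms with $\lambda_u\le1/\rho$. Discard those with $\lambda_u>R$. By Cauchy–Schwarz, the discarded coefficients sum to at most $M(R^{s-2}\sum_u\lambda_u^{-s})^{1/2}\lesssim\rho$.

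The remaining coefficients have sum
$$V\le M\Big(\sum_{\lambda_u>1/\rho}\lambda_u^{-2}\Big)^{1/2}\le M\rho\sqrt N.$$
If $V>0$, draw $\lceil N\rceil$ of these frequencies independently with probabilities $|\widehat g(u)|/V$. Replace this part of the series by the average of the sampled functions $Vc_u$. At each $z$ the average is unbiased, and Hoeffding's inequality bounds the probability of an error greater than $t$ by $2e^{-t^2/(2M^2\rho^2)}$.

The absolute error therefore has $(1+\alpha)$th moment $O(\rho^{1+\alpha})$, uniformly in $z$. Integrate against $\mu$ and choose an outcome no worse than the mean. The coefficient bound is (7). ∎

**Lemma 5 (Realization).** *For every such $F$, there is $F_1$ with $\|F_1-F\|_\infty\lesssim\rho$ such that $f_0=\overline{F_1/\rho}$ belongs to $\mathcal T$.*

*Proof.* By (4), $F$ involves only the coordinates in $I=\{j:2^{\beta_j}\le R\}$, and its frequency entries are at most $R^{1/\bar\beta_1}$ in absolute value. Assumption 2 gives $|I|\lesssim\ell^{1/\theta}$. Since $\beta_j/\log j\to\infty$, we also have $\max I\le\rho^{-o(1)}\le U$.

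*Collecting the coordinates.* Take $d=|I|+3$, $d'=2$ and $\boldsymbol a=(1,0,\dots,0)^\top$. We read out only token 1 and use one head for each $i\in I$. The key of this head is $B$ times the positional part of a token. Its query is $B$ times that part rotated through $(i-1)\varphi$. Its value matrix copies the first coordinate into an unused one.

From token 1, position $j$ then receives the score $B^2\cos((j-i)\varphi)$. The positions $j\ne i$ have total weight at most $Ue^{-B^2\varphi^2/3}$, which is smaller than every power of $\rho$ because $c_U<1$. Hence $t_1$ contains $z_I$ to that accuracy. Since $F$ is $\rho^{-O(1)}$-Lipschitz, the resulting error is $O(\rho)$.

*Computing a cosine.* Let $T(x)=2\sigma(x)-4\sigma(x-1/2)$ be the tent map on $[0,1]$. The function $p(x)=x-x^2$ satisfies $4p=T+p\circ T$. Iterating this identity gives
$$\operatorname{sq}(x):=x-\sum_{i=1}^{2k}4^{-i}T^{\circ i}(x)=x^2+4^{-2k}p(T^{\circ2k}(x)).$$
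Thus $\widetilde\Delta(y)=2\operatorname{sq}(|y|)-1$ maps $[-1,1]$ into itself and is within $4^{-2k}$ of $\Delta(y)=2y^2-1$. It is a ReLU network of depth $O(k)$ with bounded width and weights.

The map $\Delta$ is 4-Lipschitz on $[-1,1]$, and $\Delta^{\circ k}(\sin x)=\cos(2^kx)$ for $k\ge2$. Since $|x-\sin x|\le|x|^3$, for $|\vartheta|\le2^k$ we get
$$\big|\widetilde\Delta^{\circ k}(2^{-k}\vartheta)-\cos\vartheta\big|\le4^k\big(|2^{-k}\vartheta|^3+4^{-2k}\big)=2^{-k}|\vartheta|^3+4^{-k}.$$
The phases $\vartheta=2\pi\langle u^i,z\rangle+b_i$ and their coefficients are bounded by $\rho^{-O(1)}$. Some $k=O(\ell)$ therefore makes this error at most $\rho$ and the input weights at most one.

*Assembling the sum.* Run these networks in parallel and combine them with the weights $a_i$ to obtain $F_1$. This takes depth $O(\ell^2)$, width $O(N+d)$ and $O(N(\ell^2+\ell^{1/\theta}))$ bounded parameters. After one layer that stores $\sigma(\pm F_1)$, compute
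$$f_0=\sigma(BF_1+1)-\sigma(BF_1-1)-1,$$
using $\omega_1=1$ and $\omega_0=-1$. Padding the depth with identity layers costs $O(L)$ parameters. All sizes fit Assumption 4. ∎

**Lemma 6 (A finite net).** *In the uniform norm, $\mathcal T$ has a $\rho^{1+\alpha}$-net $\mathcal N$ with $\log|\mathcal N|\lesssim SL\ell\asymp N\ell^\kappa$.*

*Proof.* Put $\Gamma=2BDHPJ$, so that $\log\Gamma\lesssim\ell$. Pad the hidden layers with zeros to width $P$. There are at most $D^2(2LP^2+1)^S$ choices of $d$, $d'$ and the sparsity pattern. Each leaves at most $S+3HD^2+D+J+1\lesssim S$ free parameters.

The tokens and attention scores have magnitude, and Lipschitz constant in the parameters, at most $\Gamma^{O(1)}$. Softmax has directional derivative $(p_j(y_j-\sum_ip_iy_i))_j$, whose $\ell^1$ norm is at most $2\|y\|_\infty$. The same bounds therefore hold for the $t_j$. Each network layer, and the readout, multiplies these bounds by at most $\Gamma^{O(1)}$.

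Thus $f(z)$ is $\Gamma^{O(L)}$-Lipschitz in the parameters, uniformly in $z$. A grid with $e^{O(L\ell)}$ values per parameter suffices. ∎

To cover both theorems, let the classifier receive any measurable function $\widetilde Z\in[0,1]^\infty$ of $X$. Below, scores are evaluated at $\widetilde Z$, whereas $g$ and $C^*=\operatorname{sign}g$ are evaluated at $Z$. Put
$$\xi_f=Y(C^*-\bar f),\qquad e(f)=\mathbb E\xi_f=\mathbb E\,|g|\,|C^*-\bar f|.$$
The excess risk of $\operatorname{sign}f$ is $\mathbb E|g|\mathbf 1\{\operatorname{sign}f\ne C^*\}$, which is at most $e(f)$.

**Lemma 7 (Estimation).** *For every fixed $f_0\in\mathcal T$ with $|f_0|\le1$,*
$$\mathbb E\,e(\widehat f)\le2e(f_0)+(2C_0+3)\rho^{1+\alpha}+\frac{8\log|\mathcal N|}{n\rho}.$$

*Proof.* Let $P_n$ denote the sample mean. We have $1-Y\bar f\le(1-Yf)_+$, with equality for $f_0$. Hence $P_n\xi_{\widehat f}\le P_n\xi_{f_0}$.

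Since $|\xi_f|\le2$, splitting at $|g|=\rho$ gives $\mathbb E\xi_f^2\le4C_0\rho^\alpha+2e(f)/\rho$. Take $t=\rho/4$ and use $e^{-x}\le1-x+x^2$ for $|x|\le1$. This yields
$$\mathbb E\exp(-t\xi_f)\le\exp\{-te(f)/2+tC_0\rho^{1+\alpha}\}.$$
By Jensen's inequality and independence,
$$\mathbb E\max_{f\in\mathcal N}\Big(\frac{e(f)}2-P_n\xi_f\Big)\le\frac1{nt}\log\sum_{f\in\mathcal N}\mathbb E\exp\Big\{nt\Big(\frac{e(f)}2-P_n\xi_f\Big)\Big\}\le C_0\rho^{1+\alpha}+\frac{4\log|\mathcal N|}{n\rho}.$$
Passing from $\mathcal N$ to $\mathcal T$ costs at most $\frac32\rho^{1+\alpha}$. Now substitute $\widehat f$ and use $\mathbb EP_n\xi_{\widehat f}\le e(f_0)$. ∎

*Proof of the upper bound.* Suppose that
$$|g(\widetilde Z)-g(Z)|\lesssim\rho\quad\text{almost surely}.\tag{9}$$
Apply Lemmas 4 and 5 with $\mu$ equal to the law of $\widetilde Z$. The error $\delta=|F_1(\widetilde Z)-g(Z)|$ satisfies $\mathbb E\delta^{1+\alpha}\lesssim\rho^{1+\alpha}$.

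If $|g|>2\rho$ and $f_0\ne C^*$, then $C^*F_1<\rho$, so $\delta>|g|/2>\rho$. Consequently,
$$|g|\,|C^*-f_0|\le4\rho\,\mathbf 1\{|g|\le2\rho\}+4\rho^{-\alpha}\delta^{1+\alpha}.$$
Assumption 1 now gives $e(f_0)\lesssim\rho^{1+\alpha}$, and Lemmas 6 and 7 give
$$\mathcal E_Q(\widehat C^{\rm FT})\lesssim\rho^{1+\alpha}+\frac{N(\rho)\ell^\kappa}{n\rho}.\tag{10}$$

For $\rho\gtrsim\rho_n$, (2) gives $\ell\lesssim\log n$. Also $N(\rho)\lesssim N(\rho_n)$, because $N(\varepsilon/c)\le c^2N(\varepsilon)$ for $c\ge1$. By (1), the right side of (10) is then $O(\rho^{1+\alpha})$. Taking $\widetilde Z=Z$ proves the theorem. ∎

### B.3 Proof of the lower bound in Theorem 3.3

We use one standard property of wavelets. For $x\in C_c^\infty((0,1)^q)$, the Besov norm defining $\mathcal S^\tau$ is at most a constant times the Sobolev norm $\|x\|_{H^\tau(\mathbb R^q)}$ [Giné and Nickl, 2016, Section 4.3]. In Section B.1, choose $x_0\in C_c^\infty((0,1)^q)\cap\mathcal S^\tau$.

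*The statistical term.* Fix a finite $I\ni1$. By density, the map $x\mapsto(\langle x,\phi_j\rangle)_{j\in I}$ sends $C_c^\infty((0,1)^q)$ onto $\mathbb R^I$. Small combinations of preimages of the unit vectors lie in $\mathcal S^\tau$. Thus $\mathcal G(\mathcal S^\tau)_I$ contains a fixed box around $(1/2,\dots,1/2)$ on which $g_0=0$.

Apply Lemmas 1 and 3. In regime (i), let $I$ contain the roughest coordinates and take $\varepsilon=\varepsilon_n$. In regime (ii), take $\varepsilon=n^{-1/(\alpha+2+\sum_{j\in I}1/\beta_j)}$. For a sufficiently large fixed $I$, this eventually exceeds $n^{-\delta}\varepsilon_n$.

*The discretization term.* For a large fixed integer $k_0$ and a small fixed $c>0$, put $k=k_0m$ and
$$x(s)=ck^{-\tau}x_0(s)(1-\cos2\pi ks_1).$$
The curves $\pm x$ vanish on the grid. Modulation shifts the Fourier transform of $x_0$ by $k$, so $\|x\|_{H^\tau}\lesssim c$ and $\pm x\in\mathcal S^\tau$. The Riemann–Lebesgue lemma gives $\langle x,\phi_1\rangle\asymp ck^{-\tau}$. In particular, $g_0$ vanishes at both score vectors.

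Use (8) with these two curves and with $h$ a small fixed multiple of $\sin2\pi(z_1-1/2)$. Their conditional means are $\pm a$, with $a\asymp m^{-\tau}$. A classifier cannot distinguish them on the grid, so its excess risk is at least $a^{\alpha+1}/2$.

The larger of the two lower bounds is at least half their sum. ∎

### B.4 Proof of the upper bound in Theorem 3.3

For $y=z-z'\in\ell^2$, Cauchy–Schwarz gives
$$|g(z)-g(z')|^2\le4\pi^2M^2\sum_u\lambda_u^{-2}\langle u,y\rangle^2=4\pi^2M^2\sum_jy_j^2\sum_u\lambda_u^{-2}u_j^2\le4\pi^2M^2\Lambda\|y\|_{\ell^2}^2.$$
The cross terms cancel by sign symmetry within each finite block $\{u:w(u)=w\}$.

For $\widetilde Z=\mathcal G(\widetilde X)$, Parseval's identity and $|\sigma_s'|\le1/4$ give $\|\widetilde Z-Z\|_{\ell^2}\lesssim m^{-\tau}\lesssim\rho$. Thus (9) holds, and (10) gives excess risk $O(\rho^{1+\alpha})$. If $\rho$ is not small, this bound is trivial. ∎

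## C Counterexamples to the printed statements

Throughout, $M$ is large, and $b$ and $c_*$ are as in Section B.1.

### C.1 Radius and minimal smoothness

Let $X$ be uniform on $2n$ curves with distinct scores. Put $g=b\sum_k\zeta_kh_k$, where the $\zeta_k$ are random signs and the $h_k$ are smooth, disjointly supported, $[0,1]$-valued bumps equal to one at those scores. The margin condition holds. At least half of the signs are unseen, so every classifier has average excess risk at least $b/4$.

For $M=\infty$ these laws are admissible, even with $X\in\mathcal S^\tau$. The printed upper bounds are therefore false, and the printed lower bounds hold trivially.

The same example works for finite $M$ whenever the bumps can have arbitrarily small norm. If $\beta^*<1/2$, choose a finite $I$ with $\sum_{j\in I}1/\beta_j>2$, using a single coordinate in regime (i). On $I$ we have $\lambda_u^2\lesssim1+\sum_j|u_j|^{2\beta_j}$. A product bump with widths $t^{-1/\beta_j}$ then has squared norm $O(t^{2-\sum_{j\in I}1/\beta_j})$, which tends to zero as $t\to\infty$.

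In regime (i) with $\beta^*=1/2$, average $r$ concentric bumps of widths $2^{-i}\delta$, $1\le i\le r$. The $k$th Fourier coefficient is $O(r^{-1}\min\{\delta,|k|^{-1},2^r\delta^{-1}k^{-2}\})$, so the squared norm is $O(1/r)$.

### C.2 Readout and architecture scale

Let $g\equiv b$, and let $X$ be uniform on $\{\phi_1,\dots,\phi_{n^3}\}$. With probability tending to one, no curve repeats in the sample. An infinite readout permits the score
$$-1+\sum_j\omega_j\frac{z_j-1/2}{\sigma_s(1)-1/2},$$
where $\omega_j=2$ if $\phi_j$ was seen with a positive label and $\omega_j=0$ otherwise. This score has zero empirical hinge loss, but its excess risk tends to $b$.

Next take the printed scale $\rho=r_n^2$, with $1/2<\beta^*<\alpha/(\alpha+2)$. Then $P,S\ge n^{1+c}$ for some $c>0$. Let $g\equiv b$ and let $Z_1$ be uniform. Use the score $-1$ plus a triangular spike of height 2 and width $n^{-3}$ at each positive observation. A bounded number of layers produces the required slopes. With probability tending to one the empirical loss is zero, while the excess risk again tends to $b$.

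### C.3 Order of the basis

In regime (ii), place $\bar\beta_1$ at position 1 and $\bar\beta_{2k}$ at a position $j_k$. Fill the other positions with the remaining values. Apply (8) to the four curves $\pm t\phi_1\pm t\phi_{j_k}$, for a small fixed $t$, with
$$h=c_*2^{-\bar\beta_{2k}}\sin(2\pi z_1)\sin(2\pi z_{j_k}).$$
The Bayes labels form an exclusive-or pattern whose amplitude $a_k$ does not depend on $j_k$.

If $j_k>2U+1$, no window contains both coordinates. Every score in $\mathcal T$ is then additive in them and mislabels one of the curves, at a cost of $a_k^{\alpha+1}/4$. Choose $n_k$ so that the claimed rate is below $a_k^{\alpha+1}/k$, and then choose $j_k$ beyond the corresponding $2U+1$. The upper bound fails along $(n_k)$.

### C.4 Necessity of condition (3)

By (4) and Lemma 1, the sums in (3) are uniformly bounded for large $j$. If (3) fails, one of them is therefore infinite, say the one with $j=1$. For the curves in Section B.3, write $\mathcal G(\pm x)=\frac12\pm y$, so that $y_1\asymp m^{-\tau}$. Put
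$$A_m^2=\sum_u\frac{\sin^22\pi\langle u,y\rangle}{\lambda_u^2},\qquad h(z)=\frac{c_*}{A_m}\sum_u\frac{\sin2\pi\langle u,y\rangle\,\sin2\pi\langle u,z-\frac12\rangle}{\lambda_u^2}.$$
Then $\|h\|_\gamma=c_*$ and $h(\frac12\pm y)=\pm c_*A_m$. By (8), the minimax risk is at least $(c_*A_m)^{\alpha+1}/2$ for every $n$.

Pair each $u$ with its reflection in the first coordinate and use $|\sin(s-t)|\le|\sin s|+|\sin t|$. This gives
$$4A_m^2\ge\sum_u\lambda_u^{-2}\sin^2(4\pi u_1y_1).$$
By Fatou's lemma, $A_m/y_1\to\infty$. No classifier can therefore have a discretization term of order $m^{-\tau(\alpha+1)}$.

### C.5 The rate formula

In regime (i), take $\beta_j=\max(j,9)$. Then $\kappa=7$ and $\nu-1=8$, so the lower bound in Theorem 3.1 exceeds $r_n^2$ by an unbounded factor.

In regime (ii), take $\beta_j=cj^\theta$ with $c$ large. Riemann sums show that the correction in (5) is $(A_\theta+o(1))(T/c)^{1/\theta}$, where
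$$A_\theta=\int_0^\infty\psi(y^{-\theta})\,dy=\int_0^1\psi(y^{-\theta})\,dy-\frac1{\theta-1}.$$
Since $\psi<1$, we have $A_2<0$.

For $x\ge1$, $\psi(x)\ge\log_2(3/2)-\{x\}$, where $\{x\}$ is the fractional part. If $y$ is uniform on $(0,1)$, then $y^{-\theta}$ has a decreasing density on $[1,\infty)$, so its fractional part has mean at most $1/2$. Hence
$$A_{13}\ge\log_2(3/2)-\tfrac12-\tfrac1{12}>0.$$

Now apply (6), (1) and Theorem 3.1. For $\theta=2$, the risk of the FT classifier on $\mathcal Q_M$ is smaller than $\underline r_n^2$ by more than any power of $\log n$. For $\theta=13$, the minimax risk is larger than $r_n^2$ by more than any power of $\log n$.
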